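\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.6cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\cE}{\mathcal E}
\newcommand{\cW}{\mathcal W}
\newcommand{\cK}{\mathcal K}
\newcommand{\cI}{\mathcal I}
\newcommand{\cG}{\mathcal G}
\newcommand{\no}[1]{{:}\,#1\,{:}}

\title{\bf Permutation Invariant Gaussian Tensor Models:\\
Arbitrary Rank and Invariants of Large Degree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The general Gaussian model of a $D\times D$ matrix with $S_D$ symmetry has 13
parameters. Its solution has been extended to three-index tensors by computer
algebra. We give a closed-form solution for real tensors of any rank $k$ and any
size $D$. We then study invariants of degree $n$ for $D\ge k\max(n,2)$, where the
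results are new already for matrices. We construct a basis, independent of the
couplings, whose normal-ordered two-point functions in every convergent model
are given exactly by a sum over isomorphisms of graph cores. A simpler basis
obeys the same formula, as a quadratic form, up to a factor between $q_n$ and $1$.
The optimal $q_n$ does not depend on the couplings, and for fixed $k$ and
$D\to\infty$ it tends to $1$ if and only if $n=o(\sqrt D)$. At fixed degree we
obtain all higher-point functions of normal-ordered invariants to leading order,
and we characterise the asymptotically normal invariants. This extends large $D$
factorisation from an $O(D)$ symmetric point to the whole parameter space.
\end{abstract}

\tableofcontents

\section{Introduction}

In compositional distributional semantics a word is represented by a vector, a
matrix or a tensor of higher rank. The indices refer to a list of $D$ context
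words whose order has no significance. This led Kartsaklis, Ramgoolam and
Sadrzadeh \cite{LMT} to Gaussian models in which the action and the observables
obey
\begin{equation}
f(T_{i_1\cdots i_k})=f(T_{\sigma(i_1)\cdots\sigma(i_k)}),\qquad \sigma\in S_D .
\end{equation}
Later applications to finance and neural networks are reviewed in \cite{Review}.

Ramgoolam \cite{PIGMM} solved the general model with $k=2$. If $V_D$ is the
natural representation and $D\ge4$, then
\begin{equation}
V_D\otimes V_D=2V_0\oplus3V_H\oplus V_2\oplus V_3 .
\end{equation}
The quadratic couplings therefore form symmetric matrices
$\Lambda_{V_0},\Lambda_H,\Lambda_{V_2},\Lambda_{V_3}$ of sizes $2,3,1,1$. He found
the propagator in terms of these matrices, and computed the expectation values of
the quadratic invariants and of some invariants of degree three and four.

Barnes, Padellaro and Ramgoolam have taken this further in three directions. In
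\cite{TwoMatrix} they treat two matrices, and give an algorithm for the
expectation value of any given invariant. In \cite{Tensor} they solve the case
$k=3$, $D\ge6$, by a computer diagonalisation in the partition algebra (see also
\cite{Thesis}). In \cite{Hidden} they prove large $D$ factorisation for the action
$\operatorname{tr}MM^T$: at fixed degree, the normalised invariants labelled by
distinct graphs are orthogonal up to $O(D^{-1/2})$. For that inner product there
are also exactly orthogonal bases \cite{QM}. They can be transported to other
actions by a linear change of variables, but they then depend on the couplings.

We prove three results.
\begin{itemize}
\item Theorem \ref{thm:solution} gives the parameter space, partition function and
propagator in closed form for every $k\ge1$ and every $D\ge1$.
\item Theorem \ref{thm:two} treats all invariants of degree $n$ together, for
$D\ge k\max(n,2)$. The \emph{core} of a graph is obtained by deleting the nodes
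which meet only one edge. In a basis independent of the couplings, normal-ordered
invariants with non-isomorphic cores are exactly orthogonal in every convergent
model. The remaining two-point functions are sums of products with one inverse
coupling for each edge. For fixed $k$, a simpler basis obeys this rule with
vanishing relative error precisely when $n=o(\sqrt D)$.
\item Theorem \ref{thm:higher} gives, at fixed degree, the large $D$ limit of all
multi-point functions of normal-ordered invariants, including those of the
original graph basis. It also gives a necessary and sufficient condition for a
central limit theorem, with no assumption on how the couplings scale with $D$.
\end{itemize}

Several ideas come from elsewhere. Our change of variables is a Hoeffding
decomposition for sampling without replacement (compare \cite{PP}). The harmonic
tensors in it were studied by Littlewood and by Sam and Snowden \cite{SS}, and
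their projector in the stable range is due to Cassidy \cite{Cassidy}. Grinko and
Ozols \cite{GO} have recently constructed a Schur transform for $V_D^{\otimes k}$
as a cascade of Clebsch--Gordan transforms. The existence of a block
diagonalisation is thus not at issue in Theorem \ref{thm:solution}. What we need
is a one-step formula in which the multiplicity labels are pieces of graphs.
Nearly orthogonal bases of invariants labelled by graphs have been constructed
for other distributions in \cite{JP,KMW,CGGV}. The principle that connected graphs
give Gaussian variables, and disconnected graphs give their Wick products, is that
of Janson and Nowicki \cite{JN} for independent variables. A different large $D$
theory of permutation invariant matrices is developed in \cite{Male}.

Section \ref{sec:model} defines and solves the models. Section \ref{sec:graph}
introduces the graph invariants and their cores. Sections \ref{sec:two} and
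\ref{sec:higher} treat two-point and higher-point functions of invariants. The
appendices list the standard facts which we use and prove two lemmas.

\section{General permutation invariant Gaussian tensor models}\label{sec:model}

Write $[r]=\{1,\dots,r\}$ and $(D)_r=D(D-1)\cdots(D-r+1)$. Round brackets
$(\cdot,\cdot)$ denote Euclidean inner products, and angle brackets denote
expectation values. For a Young diagram $\lambda\vdash r$, let $V_\lambda$ be the
irreducible representation of $S_r$, with dimension $f^\lambda$, character
$\chi_\lambda$ and central idempotent
$e_\lambda=\frac{f^\lambda}{r!}\sum_\sigma\chi_\lambda(\sigma)\sigma$. If
$\lambda_1\le D-r$, then $\lambda[D]=[D-r,\lambda_1,\lambda_2,\dots]$ labels a
representation of $S_D$. By the Frobenius formula its dimension is
\begin{equation}
d_\lambda=\frac{f^\lambda}{r!}\prod_{i=1}^r(D-r+i-\lambda_i).
\end{equation}
The content $c(b)$ of a box is its column number minus its row number. A
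horizontal strip is a skew diagram with at most one box in each column.

\subsection{Tensor variables and harmonic functions}

Let $I_r$ be the set of injective maps $[r]\to[D]$, and let $F_r=\R^{I_r}$. The
group $S_D$ acts on the values, and $S_r$ acts by $(\sigma f)(y)=f(y\sigma)$.

Let $\pi$ be a set partition of $[k]$ with $t=t(\pi)$ blocks, numbered in a fixed
order. For $x\in I_t$, write $T(\pi,x)$ for the component of $T$ whose indices in
block $j$ are equal to $x_j$. This identifies $V_D^{\otimes k}$ with
$\bigoplus_\pi F_{t(\pi)}$.

Call $f\in F_r$ \emph{harmonic} if its sum over any one argument vanishes when the
others are held fixed. The harmonic functions form a subspace $W_r$, with
$W_0=\R$. Define a kernel on $I_r\times I_r$ by
\begin{equation}\label{eq:K}
K_r(y,x)=
\begin{cases}
(-1)^d/(D)_{r+d}&\text{if } y_i\ne x_j\text{ for all }i\ne j,\\
0&\text{otherwise,}
\end{cases}
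\qquad d=\#\{i:y_i\ne x_i\}.
\end{equation}
In the first case $x$ and $y$ together use $r+d$ indices, so $(D)_{r+d}\neq0$.

\begin{lemma}\label{lem:harm}
Let $D\ge1$.
\begin{itemize}
\item[(a)] If $r<s$, every $S_D$-equivariant linear map $F_s\to F_r$ vanishes on $W_s$.
\item[(b)] As a representation of $S_D\times S_r$, the space $W_r$ is the direct sum
of the $V_{\lambda[D]}\otimes V_\lambda$ with $\lambda\vdash r$ and $\lambda_1\le D-r$.
\item[(c)] The orthogonal projector from $F_r$ onto the summand $\lambda$ is
$(r!\,d_\lambda/f^\lambda)\,e_\lambda K_r$.
\end{itemize}
\end{lemma}

For $D\ge2r$, part (c) is \cite[Theorem 1.1]{Cassidy}. Appendix \ref{app:rep} gives
a short proof for all $D$.

\subsection{Decomposition of the tensor variables into irreducible representations}

Let $\Omega_r$ be the set of pairs $\omega=(\pi,\alpha)$ with
$\alpha:[r]\to[t(\pi)]$ injective, and let $M_r=\R^{\Omega_r}$. These objects do
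not depend on $D$. The group $S_r$ acts freely by $\omega\sigma=(\pi,\alpha\sigma)$.

A \emph{pattern} $[\omega,y]$ is a pair $(\omega,y)\in\Omega_r\times I_r$ modulo
$(\omega,y)\sim(\omega\sigma,y\sigma)$. It is pictured as the partition $\pi$ with
the index $y_j$ written in block $\alpha(j)$ and the other blocks left blank. The
$r$ filled blocks are its \emph{legs}. Let $\cE$ be the Euclidean space with the
patterns as an orthonormal basis.

Put $\omega\otimes f=\sum_yf(y)[\omega,y]$. Then
$\omega\sigma\otimes f=\omega\otimes\sigma f$, so
\begin{equation}
\cE=\bigoplus_{r=0}^kM_r\otimes_{S_r}F_r .
\end{equation}
Any operator on $M_r$ or on $F_r$ which commutes with $S_r$ therefore acts on
$\cE$. This action respects transposes, and operators of the two kinds commute.
Let $P$ be the projector on $\cE$ obtained from the projectors $F_r\to W_r$.

Define $B:V_D^{\otimes k}\to\cE$ by summing over the blank blocks:
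\begin{equation}
(BT)[(\pi,\alpha),y]=\sum_{x\in I_t:\ x\alpha=y}T(\pi,x).
\end{equation}
Its adjoint $B^*$ sends $(\pi,\alpha)\otimes f$ to the function
$x\mapsto f(x\alpha)$ in the summand $\pi$.

By Pieri's rule, the part of $M_r$ belonging to one $\pi$ contains one copy of
$V_\nu\otimes V_\lambda$ for each $\nu\vdash t$ and $\lambda\vdash r$ such that
$\nu/\lambda$ is a horizontal strip. The projector on this component is
\begin{equation}
\Pi_{\nu\lambda}(\pi,\alpha)=\frac{f^\nu f^\lambda}{t!\,r!}
\sum_{\rho\in S_t,\ \sigma\in S_r}\chi_\nu(\rho)\chi_\lambda(\sigma)\,(\pi,\rho\alpha\sigma).
\end{equation}
We let $\Pi_{\nu\lambda}$ act as zero when $t(\pi)\ne|\nu|$. Set
\begin{equation}\label{eq:N}
N_{\nu/\lambda}=\prod_{b\in\nu/\lambda}\big(D-r-c(b)\big),\qquad
N=\sum_{\nu,\lambda}N_{\nu/\lambda}\Pi_{\nu\lambda}.
\end{equation}

\begin{lemma}\label{lem:norm}
For all $k,D\ge1$ we have $PBB^*P=NP$.
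\end{lemma}

The proof is in Appendix \ref{app:norm}. Call a horizontal strip $\nu/\lambda$
\emph{admissible} if $\nu_1\le D-r$. In that case every factor of
$N_{\nu/\lambda}$ is positive. In the other case $NP$ vanishes on the component.
Indeed, either $\lambda_1>D-r$ and $P$ vanishes there, or the first row of the
strip has a box of content $D-r$.

Let $M_r^D$ be the sum of the admissible components. It equals $M_r$ when
$D\ge2k$. The new variables are
\begin{equation}\label{eq:J}
S=JT,\qquad J=N^{-1/2}PB,\qquad
N^{-1/2}=\sum_{\nu/\lambda\text{ admissible}}N_{\nu/\lambda}^{-1/2}\,\Pi_{\nu\lambda}.
\end{equation}
By Lemma \ref{lem:norm}, $JJ^*$ is the projector onto
$\cW=\bigoplus_rM^D_r\otimes_{S_r}W_r$, and $B^*P$ vanishes on the inadmissible
components. The space $F_t$ is spanned by $W_t$ and the functions which are
independent of one argument. By induction on $t$, the map $B^*P$ is onto. Hence
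\emph{$J$ is an $S_D$-equivariant isometry from $V_D^{\otimes k}$ onto $\cW$}.

Write $M_r^D=\bigoplus_{\lambda\vdash r}\R^{m_\lambda}\otimes V_\lambda$. Lemma
\ref{lem:harm}(b) gives
\begin{equation}\label{eq:mult}
\cW\cong\bigoplus_\lambda\R^{m_\lambda}\otimes V_{\lambda[D]},\qquad
m_\lambda=\sum_\pi\ \sum_{\substack{\nu\vdash t(\pi)\\ \nu/\lambda\text{ admissible}}}f^\nu .
\end{equation}
Here and in the next theorem, $\lambda$ runs over the diagrams with $m_\lambda>0$.

\subsection{Definition and solution of the models}

\begin{theorem}\label{thm:solution}
Let $k,D\ge1$. Every real $S_D$-invariant action consisting of linear and
quadratic terms in $T$ can be written uniquely as
\begin{equation}\label{eq:action}
\mathcal S=\tfrac12(S,\Lambda S)-(\mu,S),\qquad
\mu\in M_0^D,\qquad \Lambda=\bigoplus_\lambda\Lambda_\lambda\otimes1,
\end{equation}
where $\Lambda_\lambda$ is a symmetric $m_\lambda\times m_\lambda$ matrix. The
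integral $\mathcal Z=\int dT\,e^{-\mathcal S}$ converges if and only if every
$\Lambda_\lambda$ is positive definite. In that case let
$C_r=\bigoplus_{\lambda\vdash r}\Lambda_\lambda^{-1}\otimes1$, acting on $M_r^D$, and put
\begin{equation}
\Gamma_\lambda=\sum_{\nu/\lambda,\ \nu'/\lambda\text{ admissible}}
\frac{\Pi_{\nu\lambda}\,C_r\,\Pi_{\nu'\lambda}}{\sqrt{N_{\nu/\lambda}N_{\nu'/\lambda}}}\,,
\qquad r=|\lambda| .
\end{equation}
Then
\begin{align}
\mathcal Z&=(2\pi)^{D^k/2}\,e^{(\mu,C_0\mu)/2}\prod_\lambda(\det\Lambda_\lambda)^{-d_\lambda/2},\\
\langle T(\pi,x)\rangle&=(C_0\mu)(\pi)\big/\sqrt{(D)_{t(\pi)}}\,,\label{eq:one}\\
\langle T(\pi,x)\,T(\pi',x')\rangle_{\rm conn}&=
\sum_\lambda\frac{d_\lambda}{f^\lambda}\sum_{\alpha,\alpha'}
\Gamma_\lambda\big((\pi,\alpha),(\pi',\alpha')\big)\,K_r(x\alpha,x'\alpha').\label{eq:prop}
\end{align}
Here $\alpha$ and $\alpha'$ run over the injections of $[r]$ into $[t(\pi)]$ and
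$[t(\pi')]$.
\end{theorem}

\begin{proof}
The representations $V_{\lambda[D]}$ in \eqref{eq:mult} are distinct and absolutely
irreducible, so \eqref{eq:action} follows from Schur's lemma. Since $J$ is an
isometry, $dT$ is Lebesgue measure on $\cW$. This gives the convergence condition
and the value of $\mathcal Z$. It also shows that $S$ has mean $C_0\mu$ and
covariance $CP$, where $C=\bigoplus_rC_r$ is extended by zero to the inadmissible
components.

Now use $T=J^*S$. For $r=0$ the only strip is a row of length $t$, with
$N=(D)_t$, and \eqref{eq:one} follows. By Lemma \ref{lem:harm}(c), the covariance
of $T$ is
\[
\sum_\lambda\frac{r!\,d_\lambda}{f^\lambda}\,B^*(\Gamma_\lambda\otimes K_r)B .
\]
The map $B$ sends the basis vector $(\pi,x)$ to
$\sum_r\frac1{r!}\sum_\alpha[(\pi,\alpha),x\alpha]$. Taking matrix elements gives
\eqref{eq:prop}.
\end{proof}

For $D\ge2k$, formula \eqref{eq:mult} becomes
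$m_\lambda=f^\lambda\sum_\pi\binom{t(\pi)}{r}$. The numbers of linear and quadratic
couplings are then $2+11$ for $k=2$ and $5+117$ for $k=3$, in agreement with
\cite{PIGMM,Tensor}. For $k=4$ they are $15+2152$. From now on all models are
assumed to converge.

\section{Graph basis invariants and their cores}\label{sec:graph}

\subsection{Expectation values in terms of the couplings}

A \emph{graph} of degree $n$ is a set partition $G$ of $[n]\times[k]$. Its $|G|$
blocks are the \emph{nodes}, and the elements of $[n]$ are the \emph{edges}. Two
graphs are isomorphic if they differ by a permutation of the edges. For $k=2$ these
are directed multigraphs without isolated nodes. The homogeneous invariants of
degree $n$ are spanned by
\begin{equation}
O_G=\sum_{i:\,\text{nodes}\to[D]}\ \prod_{e=1}^nT_{i(e)},
\end{equation}
where $i(e)$ lists the indices of the nodes containing $(e,1),\dots,(e,k)$. Group
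the terms by the coincidences among the indices, and apply Wick's theorem. For all
$k$, $D$ and $G$ the result is
\begin{equation}\label{eq:all}
\langle O_G\rangle=\sum_{H}(D)_{|H|}\sum_{\mathfrak m}
\prod_{\{e,e'\}\in\mathfrak m}\langle T_{i_H(e)}T_{i_H(e')}\rangle_{\rm conn}
\prod_{e\text{ unpaired}}\langle T_{i_H(e)}\rangle .
\end{equation}
Here $H$ runs over the coarsenings of $G$ with at most $D$ nodes, $i_H$ is any
injective numbering of the nodes of $H$, and $\mathfrak m$ runs over the partial
pairings of $[n]$. Each factor is given by \eqref{eq:one} or \eqref{eq:prop}. The
sum has many terms and many cancellations, so we now organise the invariants
differently.

\subsection{Core invariants}

For the rest of the main text we assume $D\ge k\max(n,2)$ for every degree $n$
which occurs. In particular $\cW=P\cE$.

Call a node \emph{shared} if it meets at least two edges. The \emph{core} of $G$
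consists of the edges, the shared nodes and the incidence relation between them.
An edge $e$ determines a partition of $[k]$, namely the restriction of $G$ to
$\{e\}\times[k]$. Listing its $r(e)$ shared nodes in some order then gives a
\emph{label} $\omega_e\in\Omega_{r(e)}$. The graph can be recovered from its core,
these orders and the labels.

Suppose that $G$ has $u$ shared nodes. An injective assignment $i$ of indices to
them turns each edge into a pattern $p_e(i)$. Define
\begin{equation}
x_G=\frac1{\sqrt{(D)_u}}\sum_ip_1(i)\otimes\cdots\otimes p_n(i)\in\cE^{\otimes n},
\qquad X_G=(x_G,S^{\otimes n}).
\end{equation}
The \emph{core invariant} $X_G$ is an explicit polynomial in $T$ which does not
involve the couplings.

A \emph{configuration} is an $n$-tuple of patterns. A leg of a configuration is
\emph{lone} if no other leg carries its index. Each $S_D$-orbit of configurations
without lone legs comes from exactly one $G$: join the legs with equal indices, and
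make each blank block a separate node. So the $x_G$ are an orthonormal basis of the
space $\cK_n$ of invariant vectors supported on configurations without lone legs.
For $\psi\in\cK_n$ we write $X_\psi=(\psi,S^{\otimes n})$.

\subsection{The sum over isomorphisms of cores}

An isomorphism $\phi$ of cores is a bijection of edges together with a bijection
of shared nodes, preserving incidence. Define
\begin{equation}\label{eq:G}
\cG(G,H)=\sum_{\phi:\ {\rm core}(G)\to{\rm core}(H)}\ \prod_e
C_{r(e)}\big(\omega_e,\omega'_{\phi(e)}\big).
\end{equation}
The label $\omega'_{\phi(e)}$ in $H$ is computed with the order transported by
$\phi$. The choice of orders in $G$ is immaterial, since $C_r$ commutes with $S_r$.
For given matrices $C_r$, the sum does not depend on $D$.

We have $C[\omega,y]=\sum_{\omega'}C_r(\omega',\omega)[\omega',y]$. Therefore
\begin{equation}\label{eq:relabel}
C^{\otimes n}x_G=\sum_{\omega_1',\dots,\omega_n'}\ \prod_eC_{r(e)}(\omega_e',\omega_e)\ x_{G(\omega')},
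\end{equation}
where $G(\omega')$ has the core and orders of $G$ and the labels $\omega'_e$. In
particular $C^{\otimes n}$ preserves $\cK_n$. The same formula holds for
$C^{1/2}$. With $S_n$ permuting the tensor factors, we also have
\begin{equation}\label{eq:Gop}
\cG(G,H)=\sum_{\sigma\in S_n}(x_G,C^{\otimes n}\sigma x_H).
\end{equation}
Indeed, a pair of assignments $i,i'$ contributes to the right side only if the
edges matched by $\sigma$ carry the same sets of indices. Then $\sigma$ and
$i'^{-1}\circ i$ determine an isomorphism $\phi$. Each $\phi$ arises from exactly
$(D)_u$ pairs, and this cancels the normalisation.

\section{Two-point functions of invariants of large degree}\label{sec:two}

Normal ordering $\no{\cdot}$ is always taken with respect to the model under
consideration (Appendix \ref{app:wick}). Define an operator $Q$ on $\cK_n$ by
\begin{equation}
(x_G,Qx_H)=(x_G,P^{\otimes n}x_H).
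\end{equation}
It depends only on $k,n,D$, and its entries are explicit finite sums by Lemma
\ref{lem:harm}(c). It commutes with $S_n$. Let $q_n$ be its least eigenvalue on the
$S_n$-invariant part of $\cK_n$.

\begin{theorem}\label{thm:two}
Let $k,n\ge1$ and $D\ge k\max(n,2)$.
\begin{itemize}
\item[(a)] The operator $Q$ is positive definite. The $X_G$, one for each
isomorphism class, are a basis of the homogeneous invariants of degree $n$. So are
the polynomials $Y_G=X_{Q^{-1/2}x_G}$, which do not depend on the couplings. In
every convergent model,
\begin{equation}\label{eq:exact}
\langle\no{Y_G}\ \no{Y_H}\rangle=\cG(G,H).
\end{equation}
\item[(b)] In every convergent model, and for all real coefficients $a_G$,
\begin{equation}\label{eq:sandwich}
q_n\sum_{G,H}a_Ga_H\,\cG(G,H)\le
\Big\langle\Big(\sum_Ga_G\no{X_G}\Big)^2\Big\rangle
\le\sum_{G,H}a_Ga_H\,\cG(G,H).
\end{equation}
In each model some non-zero invariant attains the lower bound.
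\item[(c)] We have
\begin{equation}\label{eq:bounds}
\exp\Big(-\frac{3k^2n^2}{2(D-kn+1)}\Big)\le q_n\le
\frac1{1-6/n}\exp\Big(-\frac{n^2}{242\,D}\Big),
\end{equation}
where the upper bound is asserted for $n>6$. For fixed $k$ and $D\to\infty$,
it follows that $q_n\to1$ if and only if $n^2/D\to0$.
\end{itemize}
\end{theorem}

\subsection{The lower bound}

Let $\cI_n$ be the space of $S_D$-invariant vectors in $\cW^{\otimes n}$. An element
$\varphi\in\cI_n$ is an invariant function of configurations which is harmonic in
every leg. We show that it is controlled by its values on the configurations
without lone legs. Let $A_s$ be the sum of $\varphi^2$ over the configurations with
exactly $s$ lone legs, and put $A_{-1}=0$.

Let $w$ be a configuration in which one leg has been marked and its index erased.
Suppose that the other legs use $v$ distinct indices, so that $v\le kn-1$. By
invariance, $\varphi$ takes the same value $\varphi_w$ on the $D-v$ completions of
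$w$ by an unused index. Harmonicity in the marked leg says that
\[
(D-v)\,\varphi_w=-\sum_j\varphi(w,j),
\]
where $j$ runs over the used indices which do not occur in the marked pattern. By
the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:local}
(D-v)\,\varphi_w^2\le\frac{kn}{D-kn+1}\sum_j\varphi(w,j)^2 .
\end{equation}

Sum \eqref{eq:local} over those $w$ whose completions by an unused index have $s$
lone legs. On the left, every configuration with $s$ lone legs is counted $s$
times. On the right, $(w,j)$ has $s-2$ lone legs if $j$ occurs once in $w$, and
$s-1$ otherwise. Every configuration is counted there at most $kn$ times. Thus
\begin{equation}
sA_s\le\theta\,(A_{s-1}+A_{s-2})\quad(s\ge1),\qquad\theta=\frac{k^2n^2}{D-kn+1}.
\end{equation}
The Taylor coefficients $b_s$ of $\exp(\theta z+\theta z^2/2)$ satisfy this
recursion with equality. By induction $A_s\le A_0b_s$, and so
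\begin{equation}\label{eq:key}
\|\varphi\|^2=\sum_sA_s\le e^{3\theta/2}A_0 .
\end{equation}

Let $R:\cI_n\to\cK_n$ be the orthogonal projection, so that $\|R\varphi\|^2=A_0$. By
\eqref{eq:key}, $R$ is injective. The isometry $J^{\otimes n}$ identifies $\cI_n$
with the invariants in $V_D^{\otimes kn}$. Since $D\ge kn$, their dimension is the
number of set partitions of $[n]\times[k]$, which is $\dim\cK_n$. Hence $R$ is
bijective, and $RR^*$ has the same eigenvalues as $R^*R$. But $R^*$ is the
restriction of $P^{\otimes n}$ to $\cK_n$, and $RR^*=Q$. We conclude that
\begin{equation}\label{eq:Qbound}
e^{-3\theta/2}\le Q\le1\quad\text{on }\cK_n .
\end{equation}
This gives the lower bound in \eqref{eq:bounds}.

\subsection{The exact two-point function}

Homogeneous invariants of degree $n$ correspond bijectively to the $S_n$-invariant
vectors of $\cI_n$. Under this correspondence $X_\psi$ goes to the symmetrisation of
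$R^*\psi$. The maps $R^*$ and $Q^{-1/2}$ are bijective and commute with $S_n$. This
proves both statements about bases.

The symmetric operator $C^{\otimes n}$ preserves $\cK_n$ and commutes with
$P^{\otimes n}$, so it commutes with $Q$. The covariance of $S$ is $CP$. By
\eqref{eq:wick}, for $\psi,\psi'\in\cK_n$,
\begin{equation}\label{eq:factor}
\langle\no{X_\psi}\ \no{X_{\psi'}}\rangle
=\sum_{\sigma\in S_n}(\psi,Q\,C^{\otimes n}\sigma\psi').
\end{equation}
Taking $\psi=Q^{-1/2}x_G$ and $\psi'=Q^{-1/2}x_H$, and using \eqref{eq:Gop}, gives
\eqref{eq:exact}.

For (b), let $\psi$ be the average of $\sum a_Gx_G$ over $S_n$. The middle term of
\eqref{eq:sandwich} is $n!\,(\psi,QC^{\otimes n}\psi)$, and the last term is
$n!\,(\psi,C^{\otimes n}\psi)$. The operators $Q$ and $C^{\otimes n}$ are positive and
commute, so both inequalities follow. An $S_n$-invariant eigenvector of $Q$ with
eigenvalue $q_n$ gives equality on the left.

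\subsection{The upper bound}

Identify symmetric tensors with polynomials in the patterns. Up to a factor
depending only on the degree, the norm is the Fock norm. In this norm the monomials
are orthogonal and $\|\prod_pp^{a_p}\|^2=\prod_pa_p!$. The projector $P^{\otimes n}$
becomes the substitution $\widehat P:p\mapsto Pp$.

Fix $\omega\in\Omega_1$ and put $z_i=[\omega,i]$. Let $z_0$ be a pattern with no legs.
Then $\widehat Pz_0=z_0$, and $\widehat Pz_i=z_i-D^{-1}\sum_{j=1}^Dz_j$ for $i\in[D]$.
Consider
\[
\Psi=\prod_{i=1}^Dh(z_i),\qquad h(z)=1+\tau z^2+\tau z^3,\qquad
\tau=\sqrt{\frac n{44D}}\le\frac16 .
\]
Let $\psi_m$ be its homogeneous part of degree $m$. No $z_i$ occurs with exponent
one. For $m\le n$ it follows that $z_0^{n-m}\psi_m$ is an $S_n$-invariant element of
$\cK_n$. Hence $\|\widehat P\psi_m\|^2\ge q_n\|\psi_m\|^2$ for $m\le n$.

The numbers $\|\psi_m\|^2/\|\Psi\|^2$ form the distribution of a sum of $D$
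independent variables. Each takes the values $0,2,3$ with probabilities proportional
to $1,2\tau^2,6\tau^2$. The sum has mean at most $22\tau^2D=n/2$ and variance at most
$62\tau^2D<3n/2$. By Chebyshev's inequality it exceeds $n$ with probability at most
$6/n$. Therefore
\begin{equation}\label{eq:below}
\|\widehat P\Psi\|^2\ge q_n(1-6/n)\|\Psi\|^2 .
\end{equation}

To bound the same quantity from above, note that $\widehat P$ is multiplicative and
annihilates $\sum_{i=1}^Dz_i$. For any real $c$, the series $\prod_ie^{-cz_i}h(z_i)$
thus has the same projection as $\Psi$. This gives
\[
\|\widehat P\Psi\|^2\le\|e^{-cz}h(z)\|^{2D}=\big(e^{c^2}\|h(z-c)\|^2\big)^D .
\]
The equality holds because multiplication by $z$ is adjoint to $d/dz$. Choose
$c=\tau^2$. Then
\begin{align*}
\|h(z-c)\|^2&=\big(1+\tau c^2(1-c)\big)^2+\tau^2c^2(2-3c)^2+2\tau^2(1-3c)^2+6\tau^2\\
&\le1+8\tau^2-12\tau^2c+c^2(2\tau+23\tau^2)\\
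&\le\|h\|^2-11\tau^4\ \le\ (1-9\tau^4)\|h\|^2,
\end{align*}
where we used $\|h\|^2=1+8\tau^2\le11/9$. Consequently
\[
\|\widehat P\Psi\|^2\le e^{-8\tau^4D}\|\Psi\|^2=e^{-n^2/(242D)}\|\Psi\|^2 .
\]
Together with \eqref{eq:below}, this proves the upper bound in \eqref{eq:bounds}.

If $n^2/D\to0$, the lower bound tends to $1$. If $n^2/D\ge\delta>0$ along a
subsequence, then $n\to\infty$ and $\limsup q_n\le e^{-\delta/242}$ along it. This
completes the proof of Theorem \ref{thm:two}. \qed

\medskip
The original graph basis loses orthogonality much earlier. For the matrix action
$\frac12\operatorname{tr}MM^T$ and even $n$, formula \eqref{eq:wick} shows that
$\no{\sum_iM_{ii}^n}$ and $\no{(\sum_iM_{ii}^{n/2})^2}$ have squared correlation
\[
\binom n{n/2}\Big/\Big(\binom n{n/2}+2(D-1)\Big).
\]
This tends to $1$ already for $n\sim2\log_2D$.

\section{Higher-point functions in the large $D$ limit}\label{sec:higher}

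By \eqref{eq:Gop}, the kernel $\cG$ is positive semi-definite. Let $(\xi_\gamma)$ be
a centred Gaussian family, indexed by connected graphs, with covariance $\cG$. For
a graph $G$ with connected components $\gamma_1,\dots,\gamma_l$, put
$\xi_G=\no{\xi_{\gamma_1}\cdots\xi_{\gamma_l}}$. Write $\|C\|$ for the largest
eigenvalue of the matrices $\Lambda_\lambda^{-1}$.

\begin{theorem}\label{thm:higher}
Fix $k$ and graphs $G_1,\dots,G_p$ of degrees $n_1,\dots,n_p$, and let
$D\to\infty$. The couplings may depend on $D$ in any way. The implied constants
below depend only on $k$ and the degrees.
\begin{itemize}
\item[(a)] For the core invariants,
\[
\Big\langle\prod_j\no{X_{G_j}}\Big\rangle=\mathbb E\prod_j\xi_{G_j}
+O\Big(D^{-1/2}\prod_j\cG(G_j,G_j)^{1/2}\Big).
\]
\item[(b)] For the graph basis,
\[
\Big\langle\prod_jD^{-|G_j|/2}\no{O_{G_j}}\Big\rangle=\mathbb E\prod_j\xi_{G_j}
+O\big(D^{-1/2}\|C\|^{(n_1+\cdots+n_p)/2}\big).
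\]
\item[(c)] Let $f_D$ be invariant polynomials of bounded degree, with mean $0$ and
variance $1$. Expand $f_D$ in the $\no{X_G}$, and let $f_D^{\rm disc}$ be the sum of
the terms with $G$ disconnected. Then $f_D$ converges in distribution to a standard
normal variable if and only if $\langle(f_D^{\rm disc})^2\rangle\to0$.
\end{itemize}
\end{theorem}

When $C=1$, $\cG(G,H)$ is the number of isomorphisms from $G$ to $H$. The case
$k=p=2$, $C=1$, $\mu=0$ of (b) is therefore the factorisation theorem of
\cite{Hidden}.

\subsection{Calculation for the core invariants}

The vector $S-\langle S\rangle$ has the law of $C^{1/2}P\eta$, where $\eta$ is a
standard Gaussian vector in $\cE$. Passing from $C=1$ to general $C$ thus amounts to
replacing $x_G$ by $(C^{1/2})^{\otimes n}x_G$.

The same holds for the $\xi_G$, extended linearly to $\cK_n$. For connected graphs
this follows by comparing covariances with \eqref{eq:Gop}. For other graphs it
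follows because \eqref{eq:relabel} factorises over components and Wick products are
multilinear. Both sides of (a) depend only on the symmetrisations of the vectors
$(C^{1/2})^{\otimes n_j}x_{G_j}$, whose squared norms are $\cG(G_j,G_j)/n_j!$.
Expanding these vectors in the orthonormal basis $x_G$ reduces (a) to the case $C=1$.

In that case $\no{X_G}=\no{(P^{\otimes n}x_G,\eta^{\otimes n})}$. By \eqref{eq:Qbound},
\begin{equation}\label{eq:close}
\|x_G-P^{\otimes n}x_G\|^2=(x_G,(1-Q)x_G)=O(1/D).
\end{equation}
By \eqref{eq:wick}, hypercontractivity and H\"older's inequality, we may therefore
omit the projectors at a cost $O(D^{-1/2})$.

It remains to sum over pairings of the edges, with no pair inside a single $G_j$.
A pairing contributes only if paired edges have the same partition of $[k]$ and the
same filled blocks. It then identifies their shared nodes. Let $u$ be the total
number of shared nodes, and let $l$ be the number of classes after these
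identifications. Every class has at least two elements, and the contribution is
$O(D^{l-u/2})$. This is $O(D^{-1/2})$ unless every class has exactly two elements.

If every class has two elements, these lie in different graphs, and the contribution
is $1+O(1/D)$. All the edges at a shared node are then paired with edges at its
partner. So the pairing maps each connected component isomorphically onto a
component of another $G_j$. Conversely, every matching of components in different
graphs, with a choice of isomorphisms, gives such a pairing. The number of these
choices is $\mathbb E\prod_j\xi_{G_j}$ by Wick's theorem. This proves (a).

\subsection{Calculation for the graph basis}

Write $O_G=(\delta_G,T^{\otimes n})$. Here $\delta_G$ is a sum of $D^v$ distinct basis
vectors, with $v=|G|$. Also $X_G=((J^*)^{\otimes n}x_G,T^{\otimes n})$.

Let $\Theta$ multiply a pattern with $t$ blocks and $r$ legs by $D^{-(t-r)/2}$. On the
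span of these patterns $B^*$ has norm $O(D^{(t-r)/2})$, so $B^*\Theta$ is bounded. By
\eqref{eq:N}, $N^{-1/2}=\Theta(1+O(1/D))$. With \eqref{eq:close} we obtain
\[
(J^*)^{\otimes n}x_G=(B^*\Theta)^{\otimes n}x_G+O(D^{-1/2}).
\]
If $G$ has $u$ shared nodes, the first term on the right is
$(D)_u^{-1/2}D^{-(v-u)/2}$ times a part of the sum $\delta_G$. This part consists of
the assignments which are injective on the shared nodes and on the nodes of each
edge. It includes all $(D)_v=D^v(1-O(1/D))$ injective assignments. Hence
\[
\big\|(J^*)^{\otimes n}x_G-D^{-v/2}\delta_G\big\|=O(D^{-1/2}).
\]
By \eqref{eq:wick}, the variable $\no{X_G}-D^{-v/2}\no{O_G}$ has $L^2$ norm
$O(D^{-1/2}\|C\|^{n/2})$. Also $\cG(G,G)\le n!\,\|C\|^n$. Part (b) now follows from
(a), hypercontractivity and H\"older's inequality.

\subsection{The condition for a normal limit}

The replacement $x_G\mapsto(C^{1/2})^{\otimes n}x_G$ preserves cores, and hence
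connectedness. So we may again take $C=1$. Choose one graph in each isomorphism
class. The $\xi_\gamma$ are now independent, with positive variances which do not
depend on $D$. The $\xi_G$ are mutually orthogonal products of Hermite polynomials
in them.

By Theorem \ref{thm:two}, the coefficients $a_G$ of $f_D$ are bounded. Moreover
$\langle(f_D^{\rm disc})^2\rangle\to0$ exactly when $a_G\to0$ for all disconnected
$G$. Take any subsequence along which the coefficients converge. By (a), all moments
of $f_D$ converge along it to those of $g=\sum_G(\lim a_G)\,\xi_G$.

If the disconnected coefficients tend to zero, then $g$ is standard normal, and the
method of moments gives convergence in distribution. Conversely, suppose that $f_D$
has a standard normal limit. Its moments are bounded, so $g$ has the normal moments
and is itself normal. A polynomial of degree $d\ge1$ exceeds a multiple of $|\xi|^d$
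in absolute value on an open cone, far from the origin. It therefore has
$\mathbb P(|g|>s)\ge\exp(-cs^{2/d})$ for some $c>0$ and all large $s$. This forces
$d=1$, so the disconnected coefficients of $g$ vanish. This completes the proof of
Theorem \ref{thm:higher}. \qed

\subsection{Results for the 13-parameter matrix model}

For $k=2$, the labels in $\Omega_0$ are (1) an isolated edge and (2) an isolated loop.
The labels in $\Omega_1$ are (1) an edge arriving from a leaf, (2) an edge leaving for
a leaf, and (3) a loop. The two labels in $\Omega_2$ are the directions of an edge
between two shared nodes.

Our multiplicity bases differ from those of \cite{PIGMM} by orthogonal matrices of
the form $1+O(D^{-1/2})$. The difference is that the total, column and row sums used
there include the diagonal entries. Hold the couplings of \cite{PIGMM} fixed as
$D\to\infty$. Up to $O(D^{-1/2})$, an edge in \eqref{eq:G} then contributes as follows.
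\begin{center}
\begin{tabular}{c|l}
shared nodes&factor\\\hline
$0$&$(\Lambda_{V_0}^{-1})_{ab}$, if $\phi$ takes label $a$ to label $b$\\
$1$&$h_{ab}=(\Lambda_H^{-1})_{ab}$, if $\phi$ takes label $a$ to label $b$\\
$2$&$g_\pm=\frac12(\Lambda_{V_2}^{-1}\pm\Lambda_{V_3}^{-1})$, with $+$ if the direction is preserved
\end{tabular}
\end{center}
For example, for each fixed $n\ge2$,
\begin{align}
D^{-n}\big\langle(\no{\operatorname{tr}M^n})^2\big\rangle&\to n\,(g_+^n+g_-^n),\\
D^{-n-1}\Big\langle\big(\no{\textstyle\sum_{i,j}(M^n)_{ij}}\big)^2\Big\rangle
&\to h_{11}h_{22}\,g_+^{n-2}+h_{12}^2\,g_-^{n-2},\\
D^{-2}\big\langle\no{\textstyle\sum_{i,j,l}M_{ij}M_{jl}}\ \no{\textstyle\sum_iM_{ii}^2}\big\rangle
&\to2h_{13}h_{23}.
\end{align}
The last line shows that distinct graphs need not be orthogonal for general
couplings. The two graphs in it have the same core.

\section{Summary and outlook}

The change of variables \eqref{eq:J} solves the permutation invariant Gaussian model
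for every rank and size. For $D\ge k\max(n,2)$ it also splits the two-point function
\eqref{eq:factor} into two commuting factors. One contains the couplings and acts only
on edge labels. The other is independent of the couplings, and for fixed $k$ it is
close to the identity precisely when $n=o(\sqrt D)$.

Three questions remain open here. We have bounded the spectrum of $Q$, but we have no
closed formula for $Q^{-1/2}$. For $D<kn$ there are relations among the graph
invariants, and Theorem \ref{thm:two} does not apply. Finally, Theorem
\ref{thm:higher} is proved only for fixed degrees, and we have not determined the
threshold for higher-point functions.

\appendix

\section{Gaussian integrals and normal ordering}\label{app:wick}

We use the following facts from \cite[Chapters 1, 3 and 5]{Janson}. Let $S$ be a
Gaussian vector with covariance $\Sigma$, which may be singular. The normal-ordered
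polynomial $\no{(\psi,S^{\otimes n})}$ is obtained by replacing $S$ by
$S-\langle S\rangle$ and subtracting all self-contractions. It differs from
$(\psi,S^{\otimes n})$ by terms of lower degree, and the operation commutes with
linear maps of $S$.

The expectation of a product of normal-ordered factors is the sum over complete
pairings with no pair inside one factor. In particular,
\begin{equation}\label{eq:wick}
\big\langle\no{(\psi,S^{\otimes n})}\ \no{(\psi',S^{\otimes m})}\big\rangle
=\delta_{nm}\sum_{\sigma\in S_n}(\psi,\Sigma^{\otimes n}\sigma\psi').
\end{equation}
Hypercontractivity states that $\|f\|_{L^p}\le c(n,p)\|f\|_{L^2}$ for $p<\infty$ and
every polynomial $f$ of degree at most $n$ in jointly Gaussian variables. The constant
does not depend on the number of variables or on their law.

\section{Representation theory of the harmonic spaces}\label{app:rep}

The irreducible representations of symmetric groups are real and absolutely
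irreducible. We need two further standard results \cite{CST}.

\emph{Pieri's rule.} For $r\le t$, the representation of $S_t\times S_r$ on the
injections $[r]\to[t]$ is the multiplicity-free sum of the $V_\nu\otimes V_\lambda$
with $\nu/\lambda$ a horizontal strip. In particular $V_\nu$ has a non-zero vector
fixed by the subgroup $S_m$ if and only if $m\le\nu_1$.

\emph{The Jucys--Murphy theorem.} The elements $L_s=\sum_{i<s}(i\,s)$ commute.
Consider the subspace of $V_\nu$ which is of type $\lambda$ under $S_r\subset S_t$. On
it, a symmetric polynomial in $L_{r+1},\dots,L_t$ acts as its value at the contents of
$\nu/\lambda$.

\begin{proof}[Proof of Lemma \ref{lem:harm}]
(a) The kernel of an equivariant map at $(y,x)\in I_r\times I_s$ depends only on the
partial matching $\{(i,j):y_i=x_j\}$. By inclusion--exclusion it is a linear
combination of the products $\prod_{(i,j)\in\mathfrak m}\delta_{y_ix_j}$, with
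$\mathfrak m$ a partial matching. Since $r<s$, each product is independent of some
$x_j$. It therefore annihilates $W_s$.

(b) The cases $r=0$ and $r>D$ are immediate. Otherwise apply Pieri's rule with $t=D$.
The representation $V_\kappa$ of $S_D$ occurs in $F_r$ if and only if
$\kappa_1\ge D-r$. The orthogonal complement of $W_r$ is spanned by functions
independent of one argument, so it contains only representations occurring in
$F_{r-1}$. By (a), $W_r$ contains none of these. Hence $W_r$ consists of the terms
$V_\kappa\otimes V_\lambda$ with $\kappa_1=D-r$. For these terms the strip
$\kappa/\lambda$ has one box in every column, which means $\kappa=\lambda[D]$.

(c) Assume $r\ge1$, and let $\partial$ denote summation over the last argument. We
compute the kernel of $\partial K_r$ at $(y,x)\in I_{r-1}\times I_r$. It vanishes if
$y_i=x_j$ for some $i\ne j$. Otherwise let $d=\#\{i<r:y_i\ne x_i\}$. The choice
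$y_r=x_r$ contributes $(-1)^d/(D)_{r+d}$. Each of the $D-r-d$ indices used by neither
$x$ nor $y$ contributes $(-1)^{d+1}/(D)_{r+d+1}$. These contributions cancel unless
$r+d=D$.

When $r+d=D$, the map $x$ agrees with $y$ on a set of $2r-1-D$ positions. It sends the
other $D-r+1$ positions bijectively onto the indices not used by $y$, and all these
bijections have the same weight. So $(\partial K_rf)(y)$ is a linear combination of
values of symmetrisations of $f$ over $D-r+1$ positions. If $f=e_\lambda f$ and
$\lambda_1\le D-r$, these vanish by Pieri's rule.

The operator $K_r$ is symmetric and commutes with $S_D\times S_r$. It follows that
$e_\lambda K_r$ maps $F_r$ into the irreducible representation $e_\lambda W_r$. By
Schur's lemma it is a multiple of the projector onto that space. Now
$K_r(x,x)=1/(D)_r$, and $K_r(x,x\sigma)=0$ for $\sigma\ne1$. Thus
$\operatorname{tr}(e_\lambda K_r)=(f^\lambda)^2/r!$. The projector has trace
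$f^\lambda d_\lambda$, and this fixes the multiple.
\end{proof}

\section{Normalisation of the change of variables}\label{app:norm}

\begin{proof}[Proof of Lemma \ref{lem:norm}]
The images under $B^*P$ of summands with different $\pi$ are orthogonal. By Lemma
\ref{lem:harm}(a), so are the images of summands with different $r$. Fix $r$ and a
partition $\pi$ with $t\ge r$ blocks. If $t>D$, then $B^*$ vanishes on this summand.
So does $NP$, because $\nu_1\ge t-r>D-r$ and no strip is admissible. We may therefore
assume $t\le D$.

For $r\le s\le t$, let $H_s$ be the span of the vectors $\alpha\otimes f$ with
$f\in W_r$ and $\operatorname{im}\alpha\subset[s]$. We omit $\pi$ from the notation.
Define $\Phi_s:H_s\to F_s$ by $\Phi_s(\alpha\otimes f)(x)=f(x\alpha)$. We have to show
that $\Phi_t^*\Phi_t=N$.

For $s>r$, let $p_s$ be the orthogonal projection from $H_s$ onto $H_{s-1}$. Let $S_s$
act on $H_s$ by $\alpha\mapsto\rho\alpha$. We claim that
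\begin{equation}\label{eq:step}
\partial\,\Phi_s=\Phi_{s-1}\,p_s\,(D-r-L_s).
\end{equation}
Apply both sides to $\alpha\otimes f$.

Suppose first that $s\notin\operatorname{im}\alpha$. The left side gives
$(D-s+1)\Phi_{s-1}(\alpha\otimes f)$. On the right, $s-1-r$ of the transpositions fix
$\alpha$, and the others give terms annihilated by $p_s$. The two sides agree.

Suppose next that $s\in\operatorname{im}\alpha$. By harmonicity, the sum over
$x_s\notin\{x_1,\dots,x_{s-1}\}$ is minus the sum of the terms with $x_s=x_i$, where
$i<s$ and $i\notin\operatorname{im}\alpha$. The left side is thus
$-\sum_i\Phi_{s-1}((i\,s)\alpha\otimes f)$, summed over these $i$. These are exactly
the terms on the right which survive $p_s$. This proves \eqref{eq:step}.

Let $\iota:[r]\to[t]$ be the inclusion and let $g\in W_r$. The function
$\Phi_t(\iota\otimes g)$ is $g$ evaluated on the first $r$ arguments, and $\Phi_r$ is
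an isometry. Iterating \eqref{eq:step} gives, for $\zeta\in H_t$,
\[
\big(\Phi_t\zeta,\Phi_t(\iota\otimes g)\big)=(\partial^{\,t-r}\Phi_t\zeta,g)
=\Big(\zeta,\ \prod_{s=r+1}^t(D-r-L_s)\,(\iota\otimes g)\Big).
\]
If $g=e_\lambda g$, then $\iota\otimes g$ is of type $\lambda$ under $S_r\subset S_t$,
because $\sigma\iota\otimes g=\iota\otimes\sigma g$. By the Jucys--Murphy theorem, the
product acts on its component of type $\nu$ as $N_{\nu/\lambda}$. So $\Phi_t^*\Phi_t$
and $N$ agree on $\iota\otimes W_r$. Both commute with $S_t$, and the translates of
$\iota\otimes W_r$ under $S_t$ span $H_t$. Hence they agree on $H_t$.
\end{proof}

\end{document}
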